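\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{SA}[theorem]{Standing Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hK}{\widehat{\mathcal{K}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\oD}{\overline{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loc}{\mathrm{loc}}
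\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[A short proof of minimality]{A Short Proof that the Value Function is the Minimal Solution of an HJB Dirichlet Problem with Measurable Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider relaxed control of a uniformly elliptic diffusion up to its exit from a bounded domain with the uniform exterior ball property. The action space is compact, the coefficients and the running cost are continuous in the action and measurable in space, and the boundary cost is continuous. The drift is dominated in \(L_d\) and the running cost in \(L_p\), where \(p\in(d_0,d)\) and \(d_0\) depends on the dimension, the ellipticity and the drift bound. Criens, Park and Park proved that the value function is an \(L_p\)-viscosity solution of the Hamilton--Jacobi--Bellman Dirichlet problem and lies below every supersolution. We give a short proof of both assertions. If the controller may use arbitrary coefficients within the same bounds at a price \(n\) per unit of time, the equation becomes a cut-off equation of Krylov's type and has a Sobolev solution. These solutions can be compared directly with every supersolution, and they converge uniformly to the value function. No result from the theory of viscosity solutions is used.
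\end{abstract}

\maketitle

\section{Introduction}

Dynamic programming ties the optimal cost of a controlled diffusion to a Hamilton--Jacobi--Bellman (HJB) equation. If the diffusion coefficient is only measurable in space, the equation can have several solutions, even in the absence of control \cite{N97}. Criens, Park and Park \cite{CPP} recently showed that the optimal cost is the smallest of them. Their proof starts from an arbitrary supersolution and builds a control rule out of it, and most of the work is caused by the lack of regularity of that supersolution. This suggests a question:
\begin{quote}
Can minimality be proved without approximating the supersolutions?
\end{quote}
We show that it can. A single sequence of Sobolev functions, constructed from the data alone, gives both the minimality and the viscosity property of the value function.

\subsection{Setting}
Informally, the value function is
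\[
v(x)=\inf E\Big[f(X_{\tau_D})+\int_0^{\tau_D}g(\lambda_s,X_s)\,ds\Big],\qquad
dX_t=b(\lambda_t,X_t)\,dt+\sqrt{a}(\lambda_t,X_t)\,dW_t,
\]
where \(X_0=x\), the infimum runs over relaxed controls with a compact action space \(\Lambda\), and \(\tau_D\) is the exit time from a bounded domain \(D\) with the uniform exterior ball property. The functions \(a,b,g\) are Borel and continuous in \(\lambda\), the matrix \(a\) is bounded and uniformly elliptic, and \(f\) is continuous. Further, \(\|b\|\le\fb\in L_d(\R^d)\) and \(|g|\le\fg\in L_p(D)\) with \(p\in(d_0,d)\), where \(d_0\) depends only on \(d\), the ellipticity constant and \(\|\fb\|_{L_d}\). The HJB Dirichlet problem reads
\begin{equation}\label{eq:HJB}
-H[u]=0\ \text{ in }D,\qquad u=f\ \text{ on }\partial D,
\end{equation}
with
\[
H[u](x):=\min_{\lambda\in\Lambda}\Big\{\langle b(\lambda,x),\nabla u(x)\rangle+\tfrac12\tr\big[a(\lambda,x)\nabla^2u(x)\big]+g(\lambda,x)\Big\}.
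\]

\subsection{Main results}
In this setting we prove that \(v\) is an \(L_p\)-viscosity solution of \eqref{eq:HJB} and that \(v\le u\) for each \(L_p\)-viscosity supersolution \(u\) (Theorem~\ref{thm:main}). This is \cite[Theorem~3.3]{CPP} in full. On the way we show that \(v\) is the uniform limit of Sobolev solutions \(w_n\) of
\begin{equation}\label{eq:cutoff}
\min\big\{H[w_n],\,H_*[w_n]+n\big\}=0\ \text{ a.e.\ in }D,\qquad w_n=f\ \text{ on }\partial D,
\end{equation}
where \(H_*\) is the Pucci minimal operator with drift bound \(\fb\) (Proposition~\ref{prop:main}).

\subsection{Strategy of the proof}
The operator in \eqref{eq:cutoff} differs from \(H_*\) by at most \(n+\fg\), however rough \(a\) is. Hence \(w_n\) exists by the Sobolev theory of \cite{K20}. Since \(H[w_n]\ge0\), a small perturbation of \(w_n\) is a test function which shows that \(w_n\le u\) for any supersolution \(u\).

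Equation \eqref{eq:cutoff} is also the HJB equation of a larger control problem, in which any diffusion matrix and drift within the given bounds may be used at a price \(n\) per unit of time. An optimal feedback uses these extra actions for an expected time of order \(1/n\). Its limit points are therefore admissible for the original problem, which gives \(w_n\to v\) and so \(v\le u\). The dynamic programming inequalities for \(w_n\) are consequences of It\^o's formula. They pass to the limit and give the viscosity property.

\subsection{Related literature}
The notion of \(L_p\)-viscosity solution is due to \cite{CCKS}, and extremal solutions for bounded coefficients were constructed in \cite{JS05}. For bounded lower semicontinuous \(g\), the viscosity property of \(v\) was proved in \cite{C} by a strong Markov selection.

Cut-off equations are Krylov's idea \cite{K12}. For parabolic equations with bounded measurable coefficients, he proved that their solutions converge to an extremal viscosity solution \cite[Theorem~2.3]{K13}. For games with Lipschitz coefficients, he interpreted the cut-off through additional, penalized actions \cite{K14}. These works, which \cite{CPP} mentions but does not use in its proof, are the closest to our argument. What we add is that the limit can be identified with the relaxed value function when the coefficients are merely measurable and weak uniqueness is not available, and that this yields the whole theorem. The compactness argument in Lemma~\ref{lem:compact} is standard and is close to \cite[Lemma~4.5]{CPP} and the proof of \cite[Theorem~1.1]{K21a}. Using a subsolution to make the running cost non-negative is Carath\'eodory's classical device.

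The proof in \cite{CPP} involves a three-parameter family of penalized obstacle problems, a contact-set argument, a lower bound for occupation times, and the continuity of exit times along an exhaustion of \(D\). It also relies on the viscosity theorem of \cite{C} and on the stability and consistency results of \cite{KS22}. None of these is needed here. Apart from standard probability, we use only the results of Krylov listed in Section~\ref{sec:tools}, which concern Sobolev functions and It\^o processes. Our one nonlinear input, \cite[Theorem~1.2]{K20}, is also used in \cite{CPP}. There it is applied to a Pucci operator with lower order terms, and here to an \(L_p\)-bounded perturbation of \(H_*\).

\subsection{Organization}
Section~\ref{sec:setting} describes the control rules, Section~\ref{sec:results} states the results, and Section~\ref{sec:proof} contains the proofs.

\section{The Control Setting}\label{sec:setting}

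Fix \(d\ge2\), \(\delta\in(0,1)\) and a non-empty compact Polish space \(\Lambda\). We write \(\bS^d\) for the symmetric \(d\times d\) matrices and \(\bS^d_\delta\) for those with all eigenvalues in \([\delta,1/\delta]\).

\begin{SA}\label{SA1}
The maps \(a\colon\Lambda\times\R^d\to\bS^d_\delta\) and \(b\colon\Lambda\times\R^d\to\R^d\) are Borel, and continuous in \(\lambda\) for each \(x\). There is a Borel function \(\fb\colon\R^d\to\R_+\) in \(L_d(\R^d)\) with \(\|b(\lambda,x)\|\le\fb(x)\) for all \(\lambda\) and \(x\).
\end{SA}

Let \(\Omega:=C(\R_+;\R^d)\) carry the topology of local uniform convergence. Let \(\bM\) be the set of Radon measures on \(\Lambda\times\R_+\) with Lebesgue time marginal. It is compact and metrizable in the vague topology. We denote the coordinates on \(\Omega\times\bM\) by \((X,M)\), and we let \(\cG_t\) be generated by their restrictions to the time interval \([0,t]\). Put
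\[
L\varphi(\lambda,x):=\langle b(\lambda,x),\nabla\varphi(x)\rangle+\tfrac12\tr\big[a(\lambda,x)\nabla^2\varphi(x)\big].
\]
As in \cite{ENJ,CPP}, the set \(\cK(x)\) of \emph{relaxed control rules} started at \(x\) consists of the probability measures \(P\) on \(\Omega\times\bM\) for which \(P(X_0=x)=1\) and
\begin{equation}\label{eq:MP}
C_t(\varphi):=\varphi(X_t)-\varphi(X_0)-\int_0^t\!\int_\Lambda L\varphi(\lambda,X_s)\,M(d\lambda,ds)
\end{equation}
is a \((\cG_t)\)-martingale for each \(\varphi\in C_c^2(\R^d)\). Sets of control rules carry the weak topology.

\begin{remark}\label{rem:Ito}
Write \(M(d\lambda,ds)=M_s(d\lambda)\,ds\) with a predictable kernel. By the usual representation of solutions of martingale problems (see, e.g., \cite[Remark~2.2]{C}), under every \(P\in\cK(x)\) we have
\begin{equation}\label{eq:Ito}
dX_t=\beta_t\,dt+\sqrt{\alpha_t}\,dW_t,\qquad \alpha_t\in\bS^d_\delta,\quad\|\beta_t\|\le\fb(X_t),
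\end{equation}
where \(W\) is a Brownian motion and \(\alpha_t,\beta_t\) are the \(M_t\)-averages of \(a(\cdot,X_t),b(\cdot,X_t)\).
\end{remark}

\section{The Value Function as Minimal Solution}\label{sec:results}

\begin{SA}\label{SA2}
The set \(D\subset\R^d\) is a non-empty bounded domain with the uniform exterior ball property, and \(f\in C(\partial D)\). The map \(g\colon\Lambda\times D\to\R\) is Borel, and continuous in \(\lambda\) for each \(x\). There is a Borel function \(\fg\colon D\to\R_+\) with \(|g(\lambda,x)|\le\fg(x)\) for all \(\lambda\) and \(x\).
\end{SA}

The hypotheses of \cite{CPP} additionally prescribe moduli of continuity in \(\lambda\), which we do not need. For an open set \(U\), let \(\tau_U:=\inf\{t\ge0\colon X_t\notin U\}\). The cost and the value function are
\[
J(P):=E^P\Big[f(X_{\tau_D})+\int_0^{\tau_D}\!\!\int_\Lambda g(\lambda,X_s)\,M(d\lambda,ds)\Big],\qquad
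v(x):=\inf_{P\in\cK(x)}J(P),\quad x\in\oD.
\]
For the exponents \(p\) considered below and \(\fg\in L_p(D)\), they are finite by Section~\ref{sec:tools}. We always have \(p>d/2\). Functions in \(W^2_{p,\loc}\) are taken continuous, with Borel versions of their derivatives, and we set \(\cW(U):=W^2_{p,\loc}(U)\cap C(\overline U)\).

\begin{definition}\label{def:visc}
A function \(u\in C(\oD)\) is an \emph{\(L_p\)-viscosity supersolution} of \eqref{eq:HJB} if \(u\ge f\) on \(\partial D\) and there are no \(\varphi\in W^2_{p,\loc}(D)\), \(x\in D\) and \(\varepsilon>0\) such that
\[
u-\varphi\text{ has a local minimum at }x\quad\text{and}\quad H[\varphi]\ge\varepsilon\text{ a.e.\ near }x.
\]
It is an \emph{\(L_p\)-viscosity subsolution} if \(u\le f\) on \(\partial D\) and there are no such \(\varphi,x,\varepsilon\) with
\[
u-\varphi\text{ has a local maximum at }x\quad\text{and}\quad H[\varphi]\le-\varepsilon\text{ a.e.\ near }x.
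\]
It is an \emph{\(L_p\)-viscosity solution} if it is both.
\end{definition}

This is \cite[Definition~3.2]{CPP} with the essential limits written out.

\begin{theorem}[{\cite[Theorem~3.3]{CPP}}]\label{thm:main}
Let Standing Assumptions~\ref{SA1} and~\ref{SA2} hold. There is a number \(d_0=d_0(d,\delta,\|\fb\|_{L_d(\R^d)})\in(d/2,d)\) with the following property. If \(p\in(d_0,d)\) and \(\fg\in L_p(D)\), then \(v\) is an \(L_p\)-viscosity solution of \eqref{eq:HJB}, and \(v\le u\) on \(\oD\) for every \(L_p\)-viscosity supersolution \(u\) of \eqref{eq:HJB}.
\end{theorem}

We deduce the theorem from an approximation result. Define
\[
\cP(A):=\min_{\alpha\in\bS^d_\delta}\tfrac12\tr[\alpha A],\qquad
H_*[w]:=\cP(\nabla^2w)-\fb\,\|\nabla w\|.
\]

\begin{proposition}\label{prop:main}
Under the hypotheses of Theorem~\ref{thm:main}, the problem \eqref{eq:cutoff} has a solution \(w_n\in\cW(D)\) for each \(n=0,1,2,\dots\) These solutions satisfy \(w_n\le v\) and converge to \(v\) uniformly on \(\oD\). For each \(x\in D\), some \(P\in\cK(x)\) satisfies \(J(P)=v(x)\).
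\end{proposition}

The last assertion is also contained in \cite[Proposition~3.5]{CPP}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Results of Krylov}\label{sec:tools}
There is a number \(d_0=d_0(d,\delta,\|\fb\|_{L_d(\R^d)})\in(d/2,d)\) such that the following four statements hold for every \(p\in(d_0,d)\). Theorem numbers refer to the arXiv versions of the cited papers.

\begin{enumerate}[label=(K\arabic*),leftmargin=*,itemsep=4pt]
\item\label{K1} \emph{It\^o processes} (\cite[Corollary~1.2]{K21b}, \cite[Theorems~1.3, 2.6, 2.7]{K21a}). Let \(X\) satisfy \eqref{eq:Ito} with a deterministic initial value. Then \(E\|X_t-X_s\|^4\le N|t-s|^2\) and, for Borel \(\ell\ge0\),
\begin{equation}\label{eq:Krylov}
E\int_0^T\ell(X_s)\,ds\le N_T\|\ell\|_{L_p(\R^d)},\qquad
E\int_0^{\tau_D}\ell(X_s)\,ds\le N\|\ell\|_{L_p(D)}.
\end{equation}
The constants depend only on \(d,p,\delta,\|\fb\|_{L_d}\), the diameter of \(D\) and, in the case of \(N_T\), on \(T\). It\^o's formula holds for \(\varphi(X)\) with \(\varphi\in W^2_p(\R^d)\), and its stochastic integral is a martingale.

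\item\label{K2} \emph{Weak existence} (\cite[Lemma~1.6, Theorem~1.7]{K21a}). Let \(\alpha\colon\R^d\to\bS^d_\delta\) and \(\beta\colon\R^d\to\R^d\) be Borel with \(\|\beta\|\le\fb\). For each \(y\in\R^d\), the equation \(dX=\beta(X)\,dt+\sqrt\alpha(X)\,dW\), \(X_0=y\), has a weak solution, and its law can be chosen to be Borel in \(y\).

\item\label{K3} \emph{Solvability} (\cite[Theorem~1.2]{K20}). Let \(F\colon D\times\R^d\times\bS^d\to\R\) be Borel and continuous in its last two arguments. Suppose that, for some \(\ell\in L_p(D)\), all \((x,q,A)\) and all positive semidefinite \(S\),
\begin{gather*}
\tfrac\delta2\tr S\le F(x,q,A+S)-F(x,q,A)\le\tfrac1{2\delta}\tr S,\\
|F(x,q,A)-\cP(A)|\le\fb(x)\|q\|+\ell(x).
\end{gather*}
Then \(F(\cdot,\nabla w,\nabla^2w)=0\) a.e.\ has a solution \(w\in\cW(D)\) with any prescribed continuous boundary values.

\item\label{K4} \emph{Equicontinuity} (\cite[Theorems~2.1, 2.4, 2.5]{K20}). Fix \(\ell\in L_p(D)\). Consider all \(w\in\cW(D)\) with \(w=f\) on \(\partial D\) such that \(|\langle\beta,\nabla w\rangle+\frac12\tr[\alpha\nabla^2w]|\le\ell\) a.e.\ for some \(\alpha,\beta\) as in \ref{K2}, which may depend on \(w\). This family is bounded and equicontinuous on \(\oD\).
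\end{enumerate}

To obtain \ref{K3} in this form, apply the cited theorem to \(-F(x,-q,-A)\), with ellipticity constant \(\delta/2\), leading part \(-\cP(-A)\) and \(\bar G=\ell\). The leading part is convex and independent of \(x\), and the bound on the remainder does not involve \(A\), so the two smallness conditions of that theorem hold trivially. The three results behind \ref{K4} are the maximum principle, the boundary modulus of continuity and the interior H\"older estimate for linear equations.

From now on we fix \(p\in(d_0,d)\) with \(\fg\in L_p(D)\), and an action \(\lambda_0\in\Lambda\).

\subsection{The enlarged control problem}
Let \(\Theta:=\bS^d_\delta\times\{e\in\R^d\colon\|e\|\le1\}\), and let \(\Gamma\) be the topological disjoint union of \(\Lambda\) and \(\Theta\). For \(\gamma=(\alpha,e)\in\Theta\), put
\[
a(\gamma,x):=\alpha,\qquad b(\gamma,x):=\fb(x)e,\qquad g(\gamma,x):=0.
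\]
The standing assumptions remain true for the action space \(\Gamma\), with the same \(\delta,\fb,\fg\). We extend \(L\), \(J\) and \(\bM\) accordingly and write \(\hK(x)\) for the resulting set of control rules. The symbols \(H\), \(v\) and \(\cK(x)\) keep their meaning. We identify \(\cK(x)\) with the set of \(P\in\hK(x)\) under which \(M(\Theta\times\R_+)=0\) a.s. Note that
\begin{equation}\label{eq:Pucci}
H_*[w]=\min_{\gamma\in\Theta}Lw(\gamma,\cdot)=\min_{\gamma\in\Gamma}Lw(\gamma,\cdot).
\end{equation}
By Remark~\ref{rem:Ito}, \ref{K1} applies under every \(P\in\hK(x)\). In particular, \(E^P[\tau_D]<\infty\) and \(|J(P)|\le C:=\|f\|_\infty+N\|\fg\|_{L_p(D)}\). For open \(U\subset D\), we abbreviate
\[
I^P_U(h):=E^P\Big[\int_0^{\tau_U}\!\!\int_\Gamma h(\gamma,X_s)\,M(d\gamma,ds)\Big].
\]
By \eqref{eq:Krylov}, changing \(h(\cdot,y)\) for \(y\) in a Lebesgue null set does not affect \(I^P_U(h)\).

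Every Borel map \(\kappa\colon D\to\Gamma\) has a \emph{feedback rule} in \(\hK(x)\), that is, a rule under which
\[
M(d\gamma,ds)=\delta_{\gamma_s}(d\gamma)\,ds,\qquad
\gamma_s=\begin{cases}\kappa(X_s),&s<\tau_D,\\ \lambda_0,&s\ge\tau_D.\end{cases}
\]
Indeed, extend \(\kappa\) by \(\lambda_0\) and use \ref{K2} twice. Run a solution with coefficients \(a(\kappa(\cdot),\cdot)\), \(b(\kappa(\cdot),\cdot)\) until \(\tau_D\), and continue from the exit point with a solution for the constant action \(\lambda_0\). This concatenation preserves the martingale property of \eqref{eq:MP} \cite[Theorem~6.1.2]{SV}. If \(\kappa\) takes values in \(\Lambda\), the rule belongs to \(\cK(x)\), so \(\cK(x)\neq\emptyset\). We shall take for \(\kappa(y)\) a minimizer of a Borel function \(h(\cdot,y)\) that is continuous in the action. A Borel choice exists by \cite[Theorem~18.19]{AB}.

The next two lemmas are routine consequences of \ref{K1}. In the first, we use that \(\sup_\gamma|Lw(\gamma,\cdot)|\in L_{p,\loc}\) for \(w\in W^2_{p,\loc}\). This follows from H\"older's inequality, since \(\fb\in L_d\) and \(\nabla w\in L_{dp/(d-p),\loc}\).

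\begin{lemma}\label{lem:Dynkin}
Let \(U\subset D\) be open, \(x\in U\) and \(P\in\hK(x)\). If \(w\in\cW(U)\) and \(H_*[w]\ge-\ell\) a.e.\ for some \(\ell\in L_p(U)\), then
\[
E^P[w(X_{\tau_U})]=w(x)+I^P_U(Lw).
\]
\end{lemma}

\begin{proof}
Exhaust \(U\) by increasing open sets \(U_k\Subset U\) containing \(x\). It\^o's formula, applied to a function in \(W^2_p(\R^d)\) that equals \(w\) near \(\overline U_k\), gives the identity with \(k\wedge\tau_{U_k}\) in place of \(\tau_U\). Let \(k\to\infty\). Use dominated convergence for \(w\) and, by \eqref{eq:Krylov}, for \(\ell\), and use monotone convergence for \(Lw+\ell\ge0\).
\end{proof}

\begin{lemma}\label{lem:compact}
For \(x\in D\), the set \(\hK(x)\) is compact. If \(h\colon\Gamma\times D\to\R_+\) is Borel and continuous in \(\gamma\), then \(P\mapsto I^P_D(h)\) is lower semicontinuous on \(\hK(x)\).
\end{lemma}

\begin{proof}
The set \(\hK(x)\) is tight by the moment bound in \ref{K1} and the compactness of \(\bM\). Suppose that \(\hK(x)\ni P_j\to P\). The first estimate in \eqref{eq:Krylov} passes to \(P\) for \(\ell\in C_c(\R^d)\). By duality, the expected occupation measure on \([0,T]\) under \(P\) has a density with \(L_{p/(p-1)}\)-norm at most \(N_T\). Hence the estimate holds under \(P\) for all Borel \(\ell\ge0\).

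Let \(Z\colon\R_+\times\Omega\times\bM\to\R\) be bounded and continuous. Let \(k\colon\Gamma\times\R^d\to\R\) be Borel and continuous in \(\gamma\), with \(\sup_\gamma|k(\gamma,\cdot)|\in L_p(\R^d)\). We claim that, for \(0\le s<t<\infty\),
\begin{equation}\label{eq:conv}
E^{P_j}\Big[\int_s^t\!\int_\Gamma Z_r\,k(\gamma,X_r)\,M(d\gamma,dr)\Big]\longrightarrow
E^{P}\Big[\int_s^t\!\int_\Gamma Z_r\,k(\gamma,X_r)\,M(d\gamma,dr)\Big].
\end{equation}
If \(k\in C_c(\Gamma\times\R^d)\), the variable in brackets is bounded and continuous, and the claim is clear. Such functions are dense in the space \(L_p(\R^d;C(\Gamma))\), to which \(k\) belongs. Replacing \(k\) by \(k'\) changes each expectation by at most \(N_t\|Z\|_\infty\|k-k'\|_{L_p(\R^d;C(\Gamma))}\). This proves \eqref{eq:conv}.

Take \(k=L\varphi\) with \(\varphi\in C_c^2(\R^d)\), and let \(Z\) be independent of time and \(\cG_s\)-measurable. Then \(E^P[Z(C_t(\varphi)-C_s(\varphi))]=0\). Since such \(Z\) generate \(\cG_s\) and \(P(X_0=x)=1\), we get \(P\in\hK(x)\).

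Next take \([s,t]=[0,m]\), \(k=(h\wedge m)\one_D\) and \(Z_r=1\wedge\big(m\min_{r'\le r}\operatorname{dist}(X_{r'},\R^d\setminus D)\big)\). As \(m\to\infty\), \(Z_r\) increases to \(\one_{\{r<\tau_D\}}\). By \eqref{eq:conv}, the map \(P\mapsto I^P_D(h)\) is thus an increasing limit of continuous maps.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}
By \eqref{eq:Pucci}, the operator in \eqref{eq:cutoff} is
\[
\min\big\{H[w],\,H_*[w]+n\big\}=\min_{\gamma\in\Gamma}\big(Lw+g+n\one_\Theta\big)(\gamma,\cdot),
\]
and it lies between \(H_*[w]-\fg\) and \(H_*[w]+n\). Therefore \ref{K3} applies with \(\ell=\fg+n\) and provides \(w_n\in\cW(D)\). Put
\[
h_n:=\big(Lw_n+g+n\one_\Theta\big)_+,
\]
and choose a Borel map \(\kappa_n\colon D\to\Gamma\) such that \(\kappa_n(y)\) minimizes \(h_n(\cdot,y)\). For a.e.\ \(y\), the equation shows that the positive part has no effect and that \(h_n(\kappa_n(y),y)=0\). Since \(H_*[w_n]\ge-n\), Lemma~\ref{lem:Dynkin} gives
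\begin{equation}\label{eq:key}
E^P[w_n(X_{\tau_U})]+I^P_U(g)+n\,I^P_U(\one_\Theta)=w_n(x)+I^P_U(h_n)
\end{equation}
for all open \(U\subset D\), \(x\in U\) and \(P\in\hK(x)\). For \(U=D\), the first two terms add up to \(J(P)\).

On \(\partial D\) we have \(w_n=f=v\). Fix \(x\in D\).

\smallskip
\emph{Step 1: Two consequences of \eqref{eq:key}.} If \(P\in\cK(x)\), then \(I^P_U(\one_\Theta)=0\). Since \(0\le I^P_U(h_n)\le I^P_D(h_n)\), we obtain
\begin{equation}\label{eq:DPPn}
w_n(x)\le E^P[w_n(X_{\tau_U})]+I^P_U(g)\le J(P),\qquad P\in\cK(x).
\end{equation}
In particular, \(w_n(x)\le v(x)\). Secondly, the case \(n=0\), \(U=D\) of \eqref{eq:key} reads \(J(P)=w_0(x)+I^P_D(h_0)\). By Lemma~\ref{lem:compact}, \(J\) is lower semicontinuous on \(\hK(x)\).

\smallskip
\emph{Step 2: Pointwise convergence.} Let \(P_n\in\hK(x)\) be a feedback rule of \(\kappa_n\). Then \(I^{P_n}_D(h_n)=0\), and no action from \(\Theta\) is used after \(\tau_D\). Thus \eqref{eq:key} becomes
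\begin{equation}\label{eq:price}
J(P_n)+n\,E^{P_n}\big[M(\Theta\times\R_+)\big]=w_n(x)\le v(x).
\end{equation}
It follows that \(E^{P_n}[M(\Theta\times\R_+)]\le2C/n\) for \(n\ge1\). By Lemma~\ref{lem:compact}, there is a subsequence along which \(w_n(x)\) tends to its lower limit and \(P_n\) tends to some \(P\in\hK(x)\). As \(\Theta\) is open and closed in \(\Gamma\), the variable \(M(\Theta\times[0,T])\) is bounded and continuous. Its \(P\)-expectation therefore vanishes for every \(T\), which means that \(P\in\cK(x)\). Now Step~1 and \eqref{eq:price} yield
\[
v(x)\le J(P)\le\liminf_{n\to\infty}w_n(x)\le\limsup_{n\to\infty}w_n(x)\le v(x).
\]
Hence \(w_n(x)\to v(x)\), and \(P\) is optimal.

\smallskip
\emph{Step 3: Uniform convergence.} The functions \(\xi:=Lw_n(\kappa_n(\cdot),\cdot)\) and \(\eta:=Lw_n(\lambda_0,\cdot)\) satisfy \(\xi\le\fg\) and \(\eta\ge-\fg\) a.e. Let \(\theta:=(-\fg-\xi)/(\eta-\xi)\) on \(\{\xi<-\fg\le\eta\}\) and \(\theta:=0\) elsewhere. Then \(0\le\theta\le1\) and \(|(1-\theta)\xi+\theta\eta|\le\fg\) a.e. Taking the same convex combination of the coefficients, we see that all \(w_n\) belong to the family in \ref{K4} with \(\ell=\fg\). So they are equicontinuous on \(\oD\), and the convergence is uniform. \qed

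\subsection{The viscosity solution property}
By Proposition~\ref{prop:main}, \(v\) is continuous on \(\oD\) and equals \(f\) on \(\partial D\). Let \(x\in D\), let \(B\Subset D\) be an open ball centered at \(x\), and let \(\varphi\in W^2_{p,\loc}(D)\). Letting \(n\to\infty\) in \eqref{eq:DPPn} gives
\[
v(x)\le E^P[v(X_{\tau_B})]+I^P_B(g)\le J(P),\qquad P\in\cK(x).
\]
Subtract \(v(x)\) and apply Lemma~\ref{lem:Dynkin} to \(\varphi\) on \(B\). For all \(P\in\cK(x)\), we get
\begin{equation}\label{eq:test}
0\le E^P\big[(v-\varphi)(X_{\tau_B})\big]-(v-\varphi)(x)+I^P_B(L\varphi+g)\le J(P)-v(x).
\end{equation}
Note that \(E^P[\tau_B]>0\), because paths are continuous.

Suppose that \(x\) maximizes \(v-\varphi\) over \(\overline B\) and that \(H[\varphi]\le-\varepsilon<0\) a.e.\ in \(B\). Let \(P\in\cK(x)\) be a feedback rule of a Borel minimizer of \(L\varphi+g\) over \(\Lambda\). Then the middle expression in \eqref{eq:test} is at most \(-\varepsilon E^P[\tau_B]\), which contradicts the first inequality.

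Suppose that \(x\) minimizes \(v-\varphi\) over \(\overline B\) and that \(H[\varphi]\ge\varepsilon>0\) a.e.\ in \(B\). Let \(P\in\cK(x)\) be optimal. Then the middle expression is at least \(\varepsilon E^P[\tau_B]\), which contradicts the second inequality.

As \(B\) may be arbitrarily small, \(v\) is an \(L_p\)-viscosity solution of \eqref{eq:HJB}.

\subsection{Conclusion}\label{sec:conclusion}
Let \(u\) be an \(L_p\)-viscosity supersolution. By \ref{K3}, there is \(\psi\in\cW(D)\) with \(H_*[\psi]=1\) a.e.\ and \(\psi=0\) on \(\partial D\). For \(\varepsilon>0\), \eqref{eq:Pucci} and \eqref{eq:cutoff} give
\[
H[w_n+\varepsilon\psi]\ge H[w_n]+\varepsilon H_*[\psi]\ge\varepsilon\quad\text{a.e.\ in }D.
\]
By Definition~\ref{def:visc}, the function \(u-w_n-\varepsilon\psi\) has no local minimum in \(D\). Its minimum over \(\oD\) is therefore attained on \(\partial D\), where it equals \(u-f\ge0\). Letting \(\varepsilon\to0\) and then \(n\to\infty\), we obtain \(v\le u\) on \(\oD\). This proves Theorem~\ref{thm:main}. \qed

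\begin{remark}
The argument of Section~\ref{sec:conclusion} applies, with \(u=v\), to any \(w\in\cW(D)\) such that \(H[w]\ge0\) a.e.\ and \(w\le f\) on \(\partial D\). Hence, under the hypotheses of Theorem~\ref{thm:main}, \(v\) is the supremum of these Sobolev subsolutions. A duality formula in the spirit of Fleming and Vermes \cite{FV} thus remains true, although \(v\) need not be the largest \emph{viscosity} subsolution \cite[Remark~3.6]{CPP}.
\end{remark}

\end{document}
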